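\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Regularity and Singularities in Non-Degenerate\\ Zero-Sum Impulse Control Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum games in which both players move a jump-diffusion in $\R^d$ by additive impulses. The data are bounded and Lipschitz, the diffusion is uniformly elliptic and the jumps have finite variation. Each cost is a positive constant plus a subadditive, coercive function of the impulse, and the terminal payoff is $C^{1,1}$ and compatible with the costs. No relation between the two players' costs is imposed. Mguni characterised the value of an impulse game by a double obstacle quasi-variational inequality, assuming that the value exists and is $C^{1,2}$. We replace these assumptions by a regularity theory. If $d\le2$ and the costs are fixed plus proportional, then the upper and lower values, and all other Lipschitz solutions, have locally bounded second space derivatives and satisfy the inequality almost everywhere. This holds even where optimal interventions answer each other indefinitely, and it cannot be improved to $C^{1,2}$. In any dimension the same conclusion holds away from such points, and $W^{1,2}_p$ regularity holds everywhere under a condition on the volatility transverse to the impulses. Without this condition we construct solutions for which this regularity fails when $d\ge3$, and which are not differentiable when $d\ge5$.
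\end{abstract}

\noindent\textbf{Keywords}: \textit{Impulse control, Stochastic Differential Games, Jump-diffusion, Quasi-variational Inequality, Smooth Fit, Duopoly}.

\section{Introduction}

A firm that pays a fixed charge for every advertising campaign invests at isolated times. When a rival does the same, the firms play a stochastic differential game with impulse controls. Such games are usually solved by \emph{smooth fit}. One supposes that the value function is differentiable across the boundaries of the investment regions, and equates marginal value with marginal cost at both ends of each investment. A verification theorem then confirms the answer, provided that the value really is smooth.

This paper asks when that proviso is met. Our starting point is Theorem 4.1 of Mguni \cite{Mg}. It states that if the zero-sum game has a value of class $C^{1,2}$, then the value solves a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation with two implicit obstacles. Neither hypothesis can be read off from the data, and the second fails in simple examples. We derive the regularity from the data, and we find that the answer depends on the dimension.

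\subsection*{Background Material}

For a single controller the question is well understood. Early results are in \cite{CF,BL}. Guo and Wu \cite{GW} proved $W^{2,p}$ regularity for multidimensional diffusions. This was extended to jumps of finite variation in \cite{DGW}, to a finite horizon in \cite{CG} and to jumps of infinite variation in \cite{BEM}. One method uses the fact that an optimal impulse ends in the continuation region, where the value is smooth. Another uses the semiconcavity of an infimum over controls.

Neither method carries over to a game. An inf--sup need not be semiconcave, and one player's impulse may end in the intervention region of the other. The reply may provoke a further reply, so that the continuation region is never reached. Loops of this kind already affect regularity in optimal switching \cite{Al}.

For two impulse controllers and no jumps, Cosso \cite{Co} proved that the value exists and is the unique viscosity solution of the HJBI equation, under an inequality linking the two costs. He showed that it is Lipschitz in space and $\frac12$-H\"older in time. The viscosity theory is developed further in \cite{EM,Zh}. The verification theorems of \cite{Mg}, and those of \cite{ABCCV,BCG} for non-zero-sum games, take differentiability as a hypothesis. We know of no earlier general proof of smooth fit for a game in which both players use impulses.

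\subsection*{Contribution}

Under assumptions A.1--A.4 below we prove the following statements. The first three apply to every Lipschitz solution of the HJBI equation, and in particular to the upper and lower values, whether or not these coincide.
\begin{enumerate}[label=\roman*)]
\item If $d\le2$ and the costs are fixed plus proportional, the second space derivatives are locally bounded. This is optimal.
\item In any dimension they are locally bounded outside the set of points from which arbitrarily long chains of optimal interventions start. Under Cosso's cost inequality that set is empty.
\item In any dimension, $W^{1,2}_p$ regularity holds everywhere, for all $p<\infty$, if impulses preserve the transverse covariance up to a scalar.
\item For $d\ge3$ there are smooth games with affine costs in which the conclusion of iii) fails for some solution. For $d\ge5$ smooth fit itself can fail.
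\end{enumerate}

The main new step is Lemma \ref{moving}. We do not try to show that the solution is smooth at the end point of an impulse. We use only the one-sided differential inequality that holds there, and we carry it back to the starting point while letting the impulse vary with the state. The resulting estimate does not depend on the length of the chain.

Our setting is narrower than that of \cite{Mg} in some respects. We work on the whole space, with bounded data, uniformly elliptic noise and costs that do not depend on time. We do not treat non-zero-sum payoffs.

\subsection*{Organisation}

Section \ref{s:duo} presents a duopoly problem and Section \ref{s:game} the general game. The results are stated in Section \ref{s:main}. Section \ref{s:hjbi} connects the values with the HJBI equation, and Section \ref{s:reg} proves the regularity theorem. Section \ref{s:ex} gives the counterexamples and returns to the duopoly. Three technical proofs are placed in the appendix, after the conclusion.

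\section{A Zero-Sum Duopoly Investment Problem}\label{s:duo}

Let $X_i$ measure the sales of Firm $i\in\{1,2\}$. Between campaigns,
\begin{equation}\label{duo}
dX_i(s)=\mu_i(s,X_i(s))\,ds+\sigma_i(s,X_i(s))\cdot dB_s+\int\gamma_i(s,X_i(s-),z)\,N(ds,dz).
\end{equation}
The Brownian motion $B$ and the Poisson random measure $N$ are common to the firms, so their fluctuations and shocks may be correlated. At any time Firm $i$ can raise $X_i$ by an amount $\xi\ge0$ at the cost $\kappa_i+\lambda_i\xi$, where $\kappa_i,\lambda_i>0$.

The firms care about relative performance. Let $f(s,X)$ be the revenue of Firm 2 less that of Firm 1, and let $G(X)$ be the corresponding terminal difference. If $C_i$ is the total expenditure of Firm $i$, then Firm 1 minimises and Firm 2 maximises
\[
\E\Big[\int_t^Tf(s,X_s)\,ds+G(X_T)+C_1-C_2\Big].
\]
This combines the zero-sum payoff of Case I in \cite{Mg} with the fixed costs of Case II, for bounded data. We say that the market \emph{saturates} if, for each $i$, the functions $f$ and $G$ converge as $x_i\to+\infty$, uniformly in the other variables.

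\section{Description of the Game}\label{s:game}

Fix $T>0$ and a filtered probability space satisfying the usual conditions. It carries a Brownian motion $B$ and an independent Poisson random measure $N$ with intensity $ds\,\nu(dz)$. The uncontrolled state in $\R^d$ obeys
\begin{equation}\label{sde}
dX_s=\mu(s,X_s)\,ds+\sigma(s,X_s)\,dB_s+\int\gamma(s,X_{s-},z)\,N(ds,dz).
\end{equation}
With $a=\frac12\sigma\sigma^{\top}$, its generator is
\[
\cL\phi=a:D^2\phi+\mu\cdot\nabla\phi+\cI\phi,\qquad
\cI\phi(t,x)=\int\big[\phi(t,x+\gamma(t,x,z))-\phi(t,x)\big]\,\nu(dz).
\]
Player $i$ can move the state from $x$ to $x+\xi$, with $\xi\in\Z_i\subset\R^d$, at the cost $c_i(\xi)$. Player I minimises and player II maximises. The intervention operators are
\[
\M_1\phi(t,x)=\inf_{\xi\in\Z_1}[\phi(t,x+\xi)+c_1(\xi)],\qquad
\M_2\phi(t,x)=\sup_{\eta\in\Z_2}[\phi(t,x+\eta)-c_2(\eta)].
\]

\subsubsection*{Standing Assumptions}
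\begin{enumerate}[label=A.\arabic*.]
\item The functions $\mu,\sigma,f$ are bounded and Lipschitz in $(t,x)$. The supremum norm and the Lipschitz constant of $\gamma(\cdot,\cdot,z)$ are at most $\rho(z)$, where $\rho\in L^1(\nu)\cap L^2(\nu)$.
\item There are constants $0<a_0\le a_1$ with $a_0\Id\le a\le a_1\Id$.
\item Each $\Z_i$ is non-empty, closed and stable under addition. The cost is $c_i=\kappa_i+\ell_i$, where $\kappa_i>0$ and $\ell_i\ge0$ is continuous, subadditive and tends to $\infty$ as $|\xi|\to\infty$.
\item $G\in W^{2,\infty}(\R^d)$ and $\M_2G\le G\le\M_1G$.
\end{enumerate}

The game starts from $(t,x)$ and is played in rounds. Put $\theta_0=t$. In round $k$ each player names a stopping time in $[\theta_{k-1},T]$ and an impulse measurable at that time. Let $\theta_k$ be the earlier of the two times. The state follows (\ref{sde}) until $\theta_k$. If $\theta_k<T$, the player who named it intervenes. Player I has priority in a tie, though no proof depends on this. A \emph{strategy} assigns a stopping time and an impulse to each history of earlier times, movers and impulses.

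For strategies $u$ of player I and $v$ of player II, let $C_i$ be the total cost paid by player $i$, and put
\[
J[t,x;u,v]=\E\Big[\int_t^Tf(s,X_s)\,ds+G(X_T)\Big]+\E C_1-\E C_2 .
\]
If both expected costs are finite, there are almost surely finitely many interventions. If exactly one is infinite, $J$ is $\pm\infty$ accordingly. If both are infinite, $J$ is undefined.

\begin{definition}
The lower and upper values are
\[
V^-(t,x)=\inf_u\ \sup_{v:\ \E C_2<\infty}J[t,x;u,v],\qquad
V^+(t,x)=\sup_v\ \inf_{u:\ \E C_1<\infty}J[t,x;u,v].
\]
The game \emph{has a value} if $V^-=V^+$.
\end{definition}

As in \cite{Co}, a strategy is thus tested against opponents who make finitely many interventions on average. The HJBI equation is
\begin{equation}\label{qvi}
\max\Big\{\min\big[-(\partial_tV+\cL V+f),\,V-\M_2V\big],\,V-\M_1V\Big\}=0,\qquad V(T,\cdot)=G.
\end{equation}
We first read it in a martingale sense, as is done for one controller in \cite{BEM}. This requires no derivatives.

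\begin{definition}\label{sol}
Let $V$ be bounded and Lipschitz on $[0,T]\times\R^d$, and let $I_i=\{V=\M_iV\}$ be its \emph{intervention regions}. We call $V$ a \emph{solution} if $V(T,\cdot)=G$, if $\M_2V\le V\le\M_1V$, and if the following holds. Let $X$ solve (\ref{sde}) from any stopping time $\theta$ and any $\mathcal F_\theta$-measurable point. Let $\tau_i$ be the first time that $(s,X_s)\in I_i$, capped at $T$. Then
\[
V(s,X_s)+\int_\theta^sf(r,X_r)\,dr
\]
is a supermartingale on $[\theta,\tau_1]$ and a submartingale on $[\theta,\tau_2]$.
\end{definition}

A solution determines feedback strategies $\hat u_V$ and $\hat v_V$. In each round, player $i$ waits until the state is in $I_i$ and then applies a Borel selection of the optimal impulses in $\M_iV$.

\begin{definition}
A move from $(t,x)$ to $(t,x+\xi)$ is \emph{tight} if, for some $i$, we have $(t,x)\in I_i$ and $\xi$ is optimal in $\M_iV(t,x)$. Let $\W_k$ be the set of points from which $k$ successive tight moves can be made. The \emph{war set} of $V$ is $\W=\bigcap_k\W_k$.
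\end{definition}

The war set can be large. If $\Z_2=-\Z_1$ and $c_2(-\xi)=c_1(\xi)$, then the reverse of every tight move is tight, and $\W=I_1\cup I_2$.

\section*{Notation}

We write $Q=(0,T)\times\R^d$ and $A:A'=\operatorname{tr}(AA')$. The open ball is $\Ball_r(x)$ and the supremum norm is $\|\cdot\|$. The operators $\nabla$ and $D^2$ act on $x$. The space $W^{1,2}_p$ consists of the functions $V$ with $V,\nabla V,D^2V,\partial_tV\in L^p$. We put $b=\|G\|+T\|f\|$, and $L>0$ is a Lipschitz constant of the solution under discussion. It is also one for $\M_iV$. The constant $C$ may change from line to line.

Changing the signs of $V,f,G$ exchanges the players. We therefore prove most statements for player I only.

\section{Main Results}\label{s:main}

Assumptions A.1--A.4 are in force throughout. The first statement is preparatory. It shows that results about solutions are results about the game.

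\begin{proposition}\label{values}
The functions $V^-$ and $V^+$ are solutions, and $\|V^\pm\|\le b$. Every solution $V$ satisfies $V^-\le V\le V^+$ and
\[
J[t,x;\hat u_V,v]\le V(t,x)\le J[t,x;u,\hat v_V]
\]
for all $u,v$ for which these payoffs are defined.
\end{proposition}

We call a solution \emph{regular} on an open set $U\subset Q$ if all of the following hold:
\begin{itemize}
\item $V\in W^{1,2}_{p,\mathrm{loc}}(U)$ for every $p<\infty$, and $\nabla V$ is continuous on $U$;
\item the first equation in (\ref{qvi}) holds almost everywhere in $U$;
\item $V$ is of class $C^{1,2}$ on $U\setminus(I_1\cup I_2)$.
\end{itemize}

To treat the war set we attach a linear subspace $E=E_i(\xi)\subset\R^d$ to each $i$ and each $\xi\in\Z_i\setminus\{0\}$. It consists of directions in which the impulse can be adjusted, and it may be $\{0\}$. We consider two conditions on these subspaces.
\begin{enumerate}[label=(C\arabic*)]
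\item There are $q\in\R^d$ and $\Lambda\ge0$ such that, for all small $e\in E$,
\[
\xi+e\in\Z_i,\qquad c_i(\xi+e)\le c_i(\xi)+q\cdot e+\Lambda|e|^2 .
\]
The constant $\Lambda$ is bounded for $\xi$ in compact subsets of $\Z_i\setminus\{0\}$.
\item If $P$ is the orthogonal projection onto $E^\perp$, then for every $(t,x)$ the matrix $Pa(t,x+\xi)P$ is a scalar multiple of $Pa(t,x)P$.
\end{enumerate}
Condition (C2) is automatic when $E$ has codimension at most one. Neither condition involves the drift, the jumps or the payoffs $f$ and $G$.

\begin{theorem}\label{main}
Let $V$ be any solution, for instance $V^-$ or $V^+$.
\begin{enumerate}[label=(\roman*)]
\item On the open set $Q\setminus\W$, the function $V$ is regular and $D^2V$ is locally bounded.
\item If (C1) and (C2) hold, then $V$ is regular on $Q$.
\item If (C1) holds with subspaces of codimension at most one, then $V$ is regular on $Q$ and $D^2V$ is locally bounded on $Q$.
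\end{enumerate}
\end{theorem}

\begin{corollary}\label{cases}
Every solution is regular on $Q$ and belongs to $W^{1,2}_{\infty,\mathrm{loc}}(Q)$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $d\le2$, each $\Z_i$ is a cone and each $\ell_i$ is positively homogeneous of degree one.
\item $\Z_i=\R^d$ and $\ell_i(\xi)=\lambda_i|\xi|$ for $i=1,2$.
\item Cosso's inequality holds: $\Z_1\subset\Z_2$ and, for some $h>0$,
\[
c_2(\eta+\xi+\eta')\le c_2(\eta)-c_1(\xi)+c_2(\eta')-h\qquad(\xi\in\Z_1,\ \eta,\eta'\in\Z_2).
\]
\end{enumerate}
Every solution is regular on $Q$ in each of the following cases.
\begin{enumerate}[label=(\alph*),start=4]
\item $a(t,x)$ is a scalar function times a matrix that depends only on $t$.
\item Each $\Z_i$ is the positive orthant in some set of coordinates, each $\ell_i$ is linear, and each entry $a_{jk}$ depends only on $(t,x_j,x_k)$.
\end{enumerate}
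\end{corollary}

In these cases the smoothness hypothesis of \cite[Theorem 4.1]{Mg} can be dropped, with the equation read almost everywhere. The next theorem shows that both the degree of smoothness and the dimension in case (a) are sharp.

\begin{theorem}\label{sharp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is a game with $d=1$, Brownian dynamics, affine costs and smooth $f$ whose value exists and is not $C^2$ in $x$ at any time.
\item For every $d\ge3$ there is a game with smooth $\mu,\sigma,f,G$, no jumps and affine costs on half-lines which has a solution that is not in $W^{1,2}_{p,\mathrm{loc}}(Q)$ for large $p$. For $d\ge5$ there is such a game with a solution that is not differentiable in $x$.
\end{enumerate}
\end{theorem}

We do not claim that the solutions in (ii) are $V^-$ or $V^+$. Our last result concerns the duopoly.

\begin{theorem}\label{duothm}
Consider the duopoly of Section \ref{s:duo}, and let $V$ be $V^-$ or $V^+$. Then $V$ is regular on $Q$ and $D^2V$ is locally bounded. At both ends of every tight investment of Firm $i$ in $Q$,
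\[
\partial_{x_i}V=(-1)^i\lambda_i .
\]
If the market saturates, then the game has a value $V$, it is the only solution, and $(\hat u_V,\hat v_V)$ is a saddle point against all strategies.
\end{theorem}

\section{The HJBI Equation and the Values of the Game}\label{s:hjbi}

\subsection*{Preliminaries}

\begin{lemma}\label{target}
For each solution $V$ there is $\delta>0$ with the following property. If $|\M_iV-V|(t,x)\le\kappa_i/2$ and $\xi$ is optimal in $\M_iV(t,x)$, then $\delta\le|\xi|\le1/\delta$ and $(t,x+\xi)\notin I_i$.
\end{lemma}

\begin{proof}
Optimal impulses exist by A.3. Take $i=1$, suppress $t$ and put $y=x+\xi$. Then
\[
\kappa_1\le c_1(\xi)=\M_1V(x)-V(y)\le\tfrac12\kappa_1+\min\{L|\xi|,2\|V\|\}.
\]
This bounds $|\xi|$ from both sides. For $\xi'\in\Z_1$ we have $c_1(\xi)+c_1(\xi')\ge c_1(\xi+\xi')+\kappa_1$. Hence
\[
V(y+\xi')+c_1(\xi')\ge\M_1V(x)-c_1(\xi)+\kappa_1=V(y)+\kappa_1.\qedhere
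\]
\end{proof}

In particular, the players alternate along a chain of tight moves. The next lemma is proved in the appendix.

\begin{lemma}\label{exist}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is a solution with $\|V\|\le b$ whose Lipschitz constant is bounded in terms of $T$, $d$, the data in A.1 and $\|G\|_{W^{2,\infty}}$ only.
\item Let $s_n\to0$, and let $V_n$ be solutions for the costs $(c_1+s_n,c_2-s_n)$ and terminal payoffs $G_n\to G$. Suppose that they are uniformly bounded, uniformly Lipschitz and converge pointwise. Then the limit is a solution for $(c_1,c_2,G)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Verification]\label{verif}
Let $V$ be a solution, and let $\hat u_V$ be played against any $v$. Let $X^k$ be the state after round $k$. Let $S_k$ be the cost of player I less that of player II over the first $k$ rounds. Then
\begin{equation}\label{rounds}
\E\Big[\int_t^{\theta_k}f(s,X_s)\,ds+S_k+V(\theta_k,X^k)\Big]\le V(t,x).
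\end{equation}
If $\E C_2<\infty$, then $\E C_1<\infty$. Moreover $J[t,x;\hat u_V,v]\le V(t,x)$ whenever the payoff is defined.
\end{lemma}

\begin{proof}
Each round ends no later than the first visit to $I_1$. So $V(s,X_s)+\int f$ is a supermartingale during the round, up to the moment of intervention. An intervention of player I leaves the sum of $V$ and the net cost unchanged. An intervention of player II cannot increase it, because $\M_2V\le V$. The cost of each impulse of player I is bounded, by Lemma \ref{target}, so the expectations are well defined. This proves (\ref{rounds}).

Suppose that $\E C_2<\infty$. By (\ref{rounds}) and monotone convergence,
\[
\E C_1\le\E C_2+2\|V\|+T\|f\|.
\]
Hence $\theta_k=T$ eventually, almost surely, and letting $k\to\infty$ in (\ref{rounds}) gives $J\le V$. If $\E C_2=\infty$ and $J$ is defined, then $J=-\infty$.
\end{proof}

The following proof tilts the costs and then truncates the play, in the spirit of Everett's treatment of recursive games \cite{Ev}.

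\begin{proof}[Proof of Proposition \ref{values}]
Lemma \ref{verif} and its counterpart for player II give the stated inequalities for $J$. They imply $V^-\le V\le V^+$ for every solution $V$.

Let $\kappa=\min(\kappa_1,\kappa_2)$ and $0<s<\kappa/2$. The costs $(c_1+s,c_2-s)$ satisfy A.3. The payoff $G^s=(1-s/\kappa)G$ satisfies A.4 for them, because $(1-s/\kappa)c_i\le c_i-s$. Let $V^s$ be the solution for these data given by Lemma \ref{exist}(a).

Choose an integer $k\ge2b/s$. Let $u$ follow $\hat u_{V^s}$ for $k$ rounds and never intervene afterwards. Its cost is bounded against every $v$. Apply (\ref{rounds}) to the tilted costs. The tilt adds $s$ to the net cost for each intervention of either player, so it adds $sk$ on the event $\{\theta_k<T\}$. On that event $V^s\ge-b$, and the rest of the play contributes at most $b$. Therefore
\[
J[t,x;u,v]\le V^s(t,x)+\|G-G^s\|+(2b-sk)\,\mathbb P(\theta_k<T)\le V^s(t,x)+s\|G\|/\kappa .
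\]
Thus $V^+\le V^s+s\|G\|/\kappa$. By the Arzel\`a--Ascoli theorem and Lemma \ref{exist}(b), $V^s$ converges to a solution $\bar V$ along a sequence $s\downarrow0$. Then $V^+\le\bar V\le V^+$. So $V^+$ is a solution and $\|V^+\|\le b$. The proof for $V^-$ is symmetric.
\end{proof}

\section{Regularity of Solutions of the HJBI Equation}\label{s:reg}

Fix a solution $V$.

\subsection*{Preliminaries}

We say that $a:D^2V\le K$ \emph{in the viscosity sense} at $(t,x)$ if $a(t,x):D^2\phi(x)\le K$ for every $C^2$ function $\phi$ that touches $V(t,\cdot)$ from below at $x$. Lower bounds are defined with functions touching from above. The next two lemmas use standard tools and are proved in the appendix.

\begin{lemma}\label{visc}
Let $(t,x)\in Q\setminus I_1$. Suppose that $\phi\in C^{1,2}$ satisfies $\phi\le V$ on $[t,t+r)\times\Ball_r(x)$, with equality at $(t,x)$. Then
\[
\partial_t\phi+a:D^2\phi+\mu\cdot\nabla\phi+\cI V+f\le0\quad\text{at }(t,x).
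\]
The symmetric statement holds off $I_2$. Consequently there is a constant $K$ such that, in the viscosity sense, $a:D^2V\le K$ on $Q\setminus I_1$ and $a:D^2V\ge-K$ on $Q\setminus I_2$.
\end{lemma}

\begin{lemma}\label{sobolev}
Let $U\subset Q$ be open, and suppose that $-K'\le a:D^2V\le K'$ on $U$ in the viscosity sense. Then $V$ is regular on $U$. Locally in $U$ and uniformly in $t$, the slices $V(t,\cdot)$ are bounded in $W^{2,p}$ for each $p<\infty$, and $a:D^2V(t,\cdot)$ is bounded. The function $g=\mu\cdot\nabla V+\cI V+f$ is locally H\"older continuous on $U$.
\end{lemma}

The third lemma adapts the usual quadratic growth argument for obstacle problems \cite{Ca}. It allows the two obstacles to touch.

\begin{lemma}\label{hessian}
Let $U\subset Q$ be open and let $K'',r_0>0$. Suppose that for each $(t,x)\in U\cap I_1$ there is $q\in\R^d$ with
\begin{equation}\label{parab}
V(t,x+h)\le V(t,x)+q\cdot h+K''|h|^2\qquad(|h|\le r_0).
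\end{equation}
Suppose that $-V$ has the same property on $U\cap I_2$. Then $V$ is regular on $U$ and $D^2V$ is locally bounded there.
\end{lemma}

\begin{proof}
A function $\phi$ touching $V(t,\cdot)$ from below at a point of $U\cap I_1$ has $D^2\phi\le2K''\Id$ there. Off $I_1$ we have Lemma \ref{visc}. With the symmetric statements, this shows that Lemma \ref{sobolev} applies on $U$.

We use the parabolic distance $\max(|x-x'|,|t-t'|^{1/2})$. Fix a compact set $F\subset U$. Choose $r_1\le r_0/10$ so that the $10r_1$-neighbourhood of $F$ has compact closure in $U$.

Let $(t_0,x_0)\in I_1$ be within $r_1$ of $F$, and put $l(x)=V(t_0,x_0)+q\cdot(x-x_0)$. For $r\le2r_1$ the function
\[
w=l+16K''r^2-V(t_0,\cdot)
\]
is non-negative on $\Ball_{4r}(x_0)$. It has $w(x_0)=16K''r^2$ and $|a:D^2w|\le C$. The Harnack inequality \cite[Theorems 9.20 and 9.22]{GT} gives $w\le Cr^2$ on $\Ball_r(x_0)$. Since $V$ is Lipschitz in time,
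\begin{equation}\label{growth}
|V-l|\le Cr^2\quad\text{within distance $r$ of }(t_0,x_0).
\end{equation}
The same holds at points of $I_2$. The slices are twice differentiable almost everywhere, so $|D^2V|\le C$ almost everywhere on $F\cap(I_1\cup I_2)$.

Now let $(t_1,x_1)\in F$ be at distance $r\in(0,r_1]$ from $I_1\cup I_2$. Take the affine function $l$ of a nearest point. On the parabolic ball of radius $r$ about $(t_1,x_1)$ we have $|V-l|\le Cr^2$ by (\ref{growth}), and
\[
(\partial_t+a:D^2)(V-l)=-g.
\]
The scaled interior Schauder estimate \cite[Chapter IV]{Li} gives
\[
|D^2V(t_1,x_1)|\le C\big(r^{-2}\sup|V-l|+\sup|g|+r^\alpha[g]_\alpha\big)\le C .
\]
If the distance exceeds $r_1$, the same estimate applies with $r=r_1$ and $l=0$.
\end{proof}

\subsection*{Varying the Impulse}

An optimal impulse of player I ends outside $I_1$. The upper bound of Lemma \ref{visc} therefore holds at its end point, whatever player II does there. That bound involves the diffusion matrix at the end point, and we need it at the starting point. The freedom to adjust the impulse allows us to change the matrix.

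\begin{lemma}\label{moving}
Assume (C1). There is a constant $C$ with the following property. Let $(t,x)\in Q$ satisfy $(\M_1V-V)(t,x)<\kappa_1/2$. Let $\xi$ be optimal in $\M_1V(t,x)$ and put $y=x+\xi$. Let $H$ be a $d\times d$ matrix such that $\Id-H$ takes values in $E_1(\xi)$. If $\phi\in C^2$ touches $\M_1V(t,\cdot)$ from below at $x$, then
\[
\big(Ha(t,y)H^\top\big):D^2\phi(x)\le C\big(1+|\Id-H|^2\big).
\]
\end{lemma}

\begin{proof}
Suppress $t$. For small $k\in\R^d$ put $e=(\Id-H)k\in E_1(\xi)$. The impulse $\xi+e$ belongs to $\Z_1$ and takes $x+Hk$ to $y+k$. Hence
\[
V(y+k)\ge\M_1V(x+Hk)-c_1(\xi+e)\ge\phi(x+Hk)-c_1(\xi)-q\cdot e-\Lambda|e|^2,
\]
with equality at $k=0$. So the right side touches $V$ from below at $y$. Its Hessian there is
\[
H^\top D^2\phi(x)H-2\Lambda(\Id-H)^\top(\Id-H).
\]
By Lemma \ref{target}, $(t,y)\notin I_1$ and $\delta\le|\xi|\le1/\delta$. In particular $\Lambda$ is bounded independently of $(t,x)$. Lemma \ref{visc}, applied at $(t,y)$, gives the claim.
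\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Tight impulses are bounded, so each $\W_k$ is closed. Put $U_k=Q\setminus\W_k$. We show by induction that $V$ is regular on $U_k$, with $D^2V$ locally bounded. There is nothing to prove for $U_0=\emptyset$.

Let $U$ be open with compact closure in $U_{k+1}$. The end points of tight moves from $\bar U$ form a compact subset of $U_k$. By the induction hypothesis, $\nabla V$ is uniformly Lipschitz in $x$ on a neighbourhood of that set. If $\xi$ is a tight impulse of player I at $(t,x)\in U$, then
\[
V(t,x+h)\le V(t,x+\xi+h)+c_1(\xi)\le V(t,x)+\nabla V(t,x+\xi)\cdot h+K''|h|^2
\]
for $|h|\le r_0$, where $K''$ and $r_0$ do not depend on the point. The symmetric bound holds on $U\cap I_2$. Lemma \ref{hessian} completes the induction. Finally, $Q\setminus\W=\bigcup_kU_k$.

(ii) Let $\phi$ touch $V(t,\cdot)$ from below at $x$, where $(t,x)\in Q\cap I_1$. Then $\phi$ also touches $\M_1V(t,\cdot)$ from below at $x$. Take $\xi$ and $y$ as in Lemma \ref{moving}, and suppress $t$. By (C2),
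\[
Pa(y)P=\omega Pa(x)P\quad\text{for some }\omega\in[a_0/a_1,a_1/a_0],
\]
where we take $\omega=1$ if $P=0$. The matrices $A=Pa(y)^{1/2}$ and $A'=\sqrt\omega\,Pa(x)^{1/2}$ satisfy $AA^\top=A'A'^\top$. By polar decomposition, $A=A'O$ for an orthogonal matrix $O$. Put
\[
H=\sqrt\omega\,a(x)^{1/2}\,O\,a(y)^{-1/2}.
\]
This amounts to coupling the noises at $x$ and $y$, an idea familiar from the method of Ishii and Lions \cite{IL}. We have $PH=P$, so $\Id-H$ takes values in $E_1(\xi)$. Also $Ha(y)H^\top=\omega a(x)$, and $H$ has operator norm at most $a_1/a_0$. Lemma \ref{moving} gives $a(x):D^2\phi(x)\le C$.

Together with Lemma \ref{visc}, this bounds $a:D^2V$ from above on all of $Q$ in the viscosity sense. The lower bound is symmetric. Lemma \ref{sobolev} now applies with $U=Q$.

(iii) Let $\phi,x,\xi,y$ be as in Lemma \ref{moving}. Choose a unit vector $n$ with $n^\perp\subset E_1(\xi)$. For a unit vector $v$ with $n\cdot v\ne0$, put $H=vn^\top/(n\cdot v)$. Then $\Id-H$ takes values in $n^\perp$, and
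\[
Ha(t,y)H^\top=\frac{n\cdot a(t,y)n}{(n\cdot v)^2}\,vv^\top,\qquad|\Id-H|^2\le\frac C{(n\cdot v)^2}.
\]
Multiplying the conclusion of Lemma \ref{moving} by $(n\cdot v)^2$ gives $v\cdot D^2\phi(x)v\le C$, with $C$ independent of $v$. By continuity in $v$, we obtain $D^2\phi(x)\le C\,\Id$.

A continuous function on a ball is concave if every $C^2$ function touching it from below has a non-positive Hessian at the touching point \cite[Lemma 1]{ALL}. Hence $\M_1V(t,\cdot)-C|\cdot|^2$ is concave on every ball on which $\M_1V-V<\kappa_1/2$. If $(t,x)\in I_1$, then $\Ball_{\kappa_1/(4L)}(x)$ is such a ball. Since $V\le\M_1V$ with equality at $(t,x)$, a supporting plane of the concave function yields (\ref{parab}), with constants independent of the point. The argument on $I_2$ is symmetric, and Lemma \ref{hessian} applies with $U=Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cases}]
In (a), take $E=\R\xi$ and $\Lambda=0$. In (b), take $E=\R^d$ and $\Lambda=\lambda_i/(2|\xi|)$. Both cases follow from Theorem \ref{main}(iii).

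In (c), suppose that $\eta,\xi,\eta'$ are successive tight impulses of players II, I, II from $(t,x)$. Then
\[
V(t,x)=V(t,x+\eta+\xi+\eta')-c_2(\eta)+c_1(\xi)-c_2(\eta')\le\M_2V(t,x)-h,
\]
which is impossible. Since the players alternate, $\W_4$ is empty and Theorem \ref{main}(i) applies.

In (d), take $E=\{0\}$. In (e), let $E$ be spanned by the coordinates in which $\xi$ is positive. Then $PaP$ depends only on $t$ and on coordinates that $\xi$ does not change. Both cases follow from Theorem \ref{main}(ii).
\end{proof}

\section{Examples}\label{s:ex}

\begin{example}[Proof of Theorem \ref{sharp}(i)]
Let $d=1$, $\cL=\partial_{xx}$, $\Z_1=\Z_2=[0,\infty)$ and $c_1(\xi)=1+\xi$. Choose a Lipschitz function $q$, smooth away from $0$, such that
\[
q=0\ \text{on }[-1,0],\qquad q=6x(1-x)\ \text{on }[0,1],\qquad q<0\ \text{off }[-1,1],
\]
and $q=-1$ for large $|x|$. Let $G'=-1-q$. Choose $f\in C_c^\infty(\R)$ equal to $q'$ off $[-1,0]$ and non-negative on $[-1,0]$. Finally, let $c_2(\eta)=2b+1+\eta$.

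The function $G(x)+x$ increases up to $-1$, is constant on $[-1,0]$, falls by $1$ on $[0,1]$ and then increases. So $G\le\M_1G$, with equality exactly on $[-1,0]$. Also $\M_2G<G$. We have $G''+f\ge0$ almost everywhere, with equality off $[-1,0]$. By It\^o's formula, $V(t,x)=G(x)$ is a solution.

Since $\|V^+\|\le b$, the strategy $\hat v_{V^+}$ never intervenes. Proposition \ref{values} gives
\[
V^+\le J[\,\cdot\,;\hat u_{V^-},\hat v_{V^+}]\le V^-.
\]
So the value exists and equals $G$. Its second derivative jumps from $0$ to $-6$ at $x=0$.\qed
\end{example}

\begin{example}[Proof of Theorem \ref{sharp}(ii)]
We trap a singular profile in a loop of two tight moves whose ends have different transverse covariances. Write the state as $(y,z)$, with $y\in\R$ and $z=(z',z'')\in\R^k\times\R^k$. Take $(k,m)=(1,\frac14)$ for $d=3$ and $(k,m)=(2,1)$ for $d=5$. Other dimensions are obtained by adding independent Brownian coordinates on which nothing depends.

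\emph{The profile.} Let
\[
U_0(z)=\frac{|z'|^2-|z''|^2}{|z|^m}.
\]
For $(k,m)=(2,1)$ this is a known one-homogeneous solution of a uniformly elliptic equation in $\R^4$; see \cite{HNY,Mo}. Let $\Delta'$ and $\Delta''$ be the Laplacians in $z'$ and $z''$. With $r=|z'|^2/|z|^2\in[0,1]$,
\[
|z|^m\Delta'U_0=2k-4mr+m(2r-1)\big((m+2)r-k\big).
\]
This equals $(36-33r+18r^2)/16$ in the first case and $6-11r+6r^2$ in the second. Both lie in $[\frac{23}{24},6]$. By antisymmetry, so does $-|z|^m\Delta''U_0$. Since $\frac{23}{24}>\frac67$ and $U_0\in W^{2,1}_{\mathrm{loc}}(\R^{2k})$,
\[
(\Delta'+\tfrac17\Delta'')U_0\ge0\ge(\tfrac17\Delta'+\Delta'')U_0
\]
in the sense of distributions.

Multiply $U_0$ by a smooth cut-off which equals a constant $\varepsilon_0>0$ near $0$, so that the product is bounded by $\frac18$. Let $U(t,\cdot)$ be this product mollified at scale $(t-T/2)^+$. Then $U$ is Lipschitz, $|U|\le\frac18$ and $U(T,\cdot)$ is smooth. For some constant $C_0\ge0$,
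\begin{equation}\label{prof}
(\partial_t+\Delta'+\tfrac17\Delta'')U\ge-C_0,\qquad(\partial_t+\tfrac17\Delta'+\Delta'')U\le C_0 .
\end{equation}

\emph{The game.} Player I may increase $y$ and player II may decrease it. Each pays $2+|\xi|$. Let
\[
\cL=\partial_{yy}+\alpha(y)\Delta'+\alpha(-y)\Delta'',
\]
where $\alpha$ is smooth and non-increasing, with $\alpha=1$ for $y\le-1$ and $\alpha=\frac17$ for $y\ge1$.

Choose a smooth odd function $g$ which is non-decreasing on $(-\infty,-2]$, equal to $1$ on $[-2,-1]$ and non-increasing on $[-1,1]$. Arrange that $\varphi(y)=g(y)-y$ is constant for large positive $y$, and hence for large negative $y$. Let $\beta\ge0$ be smooth, supported in $[-2,-1]$ and equal to $1$ on $[-\frac74,-\frac54]$. Put
\[
f=-\varphi''(y)+(C_0+8)\big(\beta(y)-\beta(-y)\big),\qquad G=\varphi+U(T,\cdot).
\]

\emph{The candidate.} Put $\Gamma(y)=\min\{1-g(y),\frac12\}$ for $y\le0$ and $\Gamma(y)=\frac12$ for $y\ge0$. Define the Lipschitz obstacles
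\[
\psi_1=\varphi+U+\Gamma(y),\qquad\psi_2=\varphi+U-\Gamma(-y).
\]
They satisfy $\psi_1-\psi_2\ge\frac12$, and $\psi_2\le G\le\psi_1$ at time $T$. Consider the Dynkin game with running payoff $f$ and terminal payoff $G$, in which the minimiser may stop for $\psi_1$ and the maximiser for $\psi_2$. For strictly separated continuous obstacles it has a value $V\in[\psi_2,\psi_1]$. Moreover $V(s,X_s)+\int f$ is a supermartingale until $V=\psi_1$ and a submartingale until $V=\psi_2$ \cite{HH}.

The function $V$ is Lipschitz in space, as one sees by using the same stopping times from two starting points. Since $G$ is smooth, $|V(T-h,\cdot)-G|\le Ch$. A shift of time by $h$ changes the obstacles by at most $Ch$ and leaves $\cL$ and $f$ unchanged. So $V$ is Lipschitz in time as well.

We claim that
\begin{equation}\label{near}
|V-\varphi|\le\tfrac18 .
\end{equation}
Let the minimiser stop when $y$ first lies in $[-2,-1]$. Until then $\cL\varphi+f\le0$. However the game ends, the final payment is at most $\varphi+\frac18$. This gives the upper bound, and the lower bound is symmetric.

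Next we show that
\begin{equation}\label{touch}
V=\psi_1\ \text{on }\{y=-\tfrac32\},\qquad V=\psi_2\ \text{on }\{y=\tfrac32\}.
\end{equation}
On the strip $|y+\frac32|\le\frac14$ put $w=\psi_1-4(y+\frac32)^2$. There $\Gamma=0$, $\varphi$ is affine and $\cL$ has constant coefficients. By (\ref{prof}), $(\partial_t+\cL)w+f\ge0$. Mollification and It\^o's formula show that $w(s,X_s)+\int f$ is a submartingale in the strip. We have $w\le V$ on the edges of the strip, by (\ref{near}). We also have $w\le V$ at time $T$ and wherever $V=\psi_1$. Stopping at the first of these events gives $w\le V$ throughout the strip. This proves the first identity in (\ref{touch}). The second is symmetric.

\emph{The candidate is a solution.} Put $\tilde V=V+y$. Each of the constraints $V\le\M_1V$ and $\M_2V\le V$ says that
\[
\tilde V(t,y,z)-\tilde V(t,y',z)\le2\qquad(y\le y').
\]
If $y\le0\le y'$, the obstacles give $\tilde V(t,y,z)\le U+1$ and $\tilde V(t,y',z)\ge U-1$. If $y$ and $y'$ have the same sign, then $g(y)-g(y')\le1$, and (\ref{near}) bounds the difference by $\frac54$. So both constraints hold. At $t=T$ this verifies A.4.

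Suppose that $V=\psi_1$ at $(t,y,z)$. Then $\Gamma(y)\le\frac14$ by (\ref{near}), so $y\le0$ and $\tilde V=U+1$. By (\ref{touch}), $\tilde V(t,\frac32,z)=U-1$. The move to $y'=\frac32$ is therefore tight. Thus $\{V=\psi_1\}\subset I_1$, and likewise $\{V=\psi_2\}\subset I_2$. The martingale properties in Definition \ref{sol} follow.

Finally, for $t\le T/2$ and small $z$,
\[
V(t,-\tfrac32,z)=\tfrac52+\varepsilon_0U_0(z).
\]
If $m=\frac14$, the gradient of $U_0$ is not H\"older continuous with any exponent above $\frac34$. By the parabolic Sobolev embedding, $V\notin W^{1,2}_{p,\mathrm{loc}}(Q)$ for large $p$. If $m=1$, then $U_0$ is even, non-zero and homogeneous of degree one, so it is not differentiable at $0$.\qed
\end{example}

\subsubsection*{The Duopoly Investment Problem Revisited}

\begin{proof}[Proof of Theorem \ref{duothm}]
The regularity is Corollary \ref{cases}(a). Let Firm 1 make a tight investment from $x$ to $y$. Its size is positive by Lemma \ref{target}, so the first-order condition gives $\partial_{x_1}V(t,y)=-\lambda_1$. The function $h\mapsto V(t,x+h)-V(t,y+h)$ is largest at $h=0$. Hence $\nabla V(t,x)=\nabla V(t,y)$. The argument for Firm 2 is symmetric.

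Now suppose that the market saturates. Write $X_i$ as the sum of $x_i$, the investments of Firm $i$, and the integral $Y_i$ of the right side of (\ref{duo}). By A.1, $\E\sup_s|Y_i(s)|\le C$ for all strategies and starting points.

Let $x$ and $x'$ differ only in the first coordinate, with $x_1,x_1'\ge2R$. Use the same pair of strategies from both points. The costs agree, and so do the paths of $X_2$. Both first coordinates stay at or above $R$, except with probability at most $2C/R$. By saturation, the two payoffs are either both $+\infty$, both $-\infty$, both undefined, or differ by an amount that tends to $0$ uniformly as $R\to\infty$. For large $R$ we obtain $|V^\pm(t,x)-V^\pm(t,x')|<\kappa_1$. Hence $I_1\subset\{x_1<2R\}$ for both values.

Play $\hat u_{V^-}$ against any $v$, and let $n_k$ count the investments of Firm 1 in the first $k$ rounds. Each has size at least $\delta$, and the last is made from a level below $2R$. Thus
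\[
\delta(n_k-1)\le2R+|x_1|+\sup_{s\le\theta_k}|Y_1(s)| .
\]
It follows that $\E C_1<\infty$ for every $v$. By Lemma \ref{verif},
\[
V^+\le\sup_vJ[\,\cdot\,;\hat u_{V^-},v]\le V^-.
\]
So the value $V$ exists, and by Proposition \ref{values} it is the only solution. The same count shows that $\hat v_V$ has finite expected cost against every $u$. Therefore $J[t,x;\hat u_V,v]\le V(t,x)\le J[t,x;u,\hat v_V]$ for all $u$ and $v$.
\end{proof}

\section{Conclusion}

Under A.1--A.4, smooth fit is a consequence of the model in one and two dimensions whenever the costs are fixed plus proportional. This includes the zero-sum advertising duopoly. In higher dimensions it can fail only on the war set, and only if (C1)--(C2) cannot be met. For general solutions such failures do occur. We have not determined whether the upper and lower values themselves can be singular on the war set.

\section{Appendix}

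\begin{proof}[Proof of Lemma \ref{exist}]
We use penalisation, as in \cite{BL}, with the same rate for both players.

\emph{Step 1: the penalised equation.} Extend the data to all $t\in\R$, constantly outside $[0,T]$. Let $P_r$ be the semigroup of the time-homogeneous process $(s,X_s)$ on $\R^{1+d}$. By A.1, A.4 and standard estimates there are $K_0,C\ge0$ such that, for $r\le T$,
\[
\Lip(P_r\phi)\le e^{K_0r}\Lip\phi,\qquad\|P_r\phi-\phi\|\le C\sqrt r\,\Lip\phi,\qquad\|P_rG-G\|\le Cr .
\]
Put $\Phi w=\frac12[\min(w,\M_1w)+\max(w,\M_2w)]$. This map is non-expansive in the supremum norm. It increases neither that norm nor the Lipschitz constant, and $\Phi G=G$. Consider the equation
\begin{equation}\label{mild}
w(r)=e^{-2nr}P_rG+\int_0^re^{-2nh}P_h\big[f+2n\Phi w(r-h)\big]\,dh,\qquad0\le r\le T.
\end{equation}
The right side is a contraction on bounded continuous functions, with factor $1-e^{-2nT}$. Call the fixed point $w_n$. Every affine function $l$ satisfies
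\[
l(r)=e^{-2nr}l(0)+\int_0^re^{-2nh}\big[l'+2n\,l(r-h)\big]\,dh .
\]
It follows that the contraction preserves the bounds
\[
\|w(r)\|\le\|G\|+r\|f\|,\quad\Lip w(r)\le e^{K_0r}(\Lip G+r\Lip f),\quad\|w(r)-G\|\le(C+\|f\|)r .
\]
So they hold for $w_n$. The function $w_n(h+\cdot)$ solves (\ref{mild}) with $w_n(h)$ in place of $G$. Gronwall's lemma gives
\[
\|w_n(r+h)-w_n(r)\|\le\|w_n(h)-G\|\le(C+\|f\|)h.
\]

The functions $v_n(t,x)=w_n(T-t)(t,x)$ are therefore bounded by $b$ and uniformly Lipschitz. Also $\|P_h\Phi w_n(r-h)-\Phi w_n(r)\|\le C\sqrt h$, so (\ref{mild}) gives $\|v_n-\Phi v_n\|\le Cn^{-1/2}$. Along a subsequence, $v_n\to V$ locally uniformly. By coercivity only impulses in a fixed ball matter, so $\M_iv_n\to\M_iV$ locally uniformly. Hence $V=\Phi V$, that is,
\begin{equation}\label{balance}
(V-\M_1V)^+=(\M_2V-V)^+ .
\end{equation}

\emph{Step 2: both sides of (\ref{balance}) vanish.} Fix $t$ and suppress it. Suppose that
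\[
m=\sup_{x\in\R^d,\ \xi\in\Z_1}\big[V(x)-V(x+\xi)-c_1(\xi)\big]>0 .
\]
Take $0<\varepsilon<\min(\kappa_1,m/2)$ and a pair $(x,\xi)$ for which the bracket exceeds $m-\varepsilon$. Put $y=x+\xi$. For $\xi'\in\Z_1$, comparison with the pair $(x,\xi+\xi')$ gives
\[
V(y)-V(y+\xi')-c_1(\xi')\le m-(m-\varepsilon)-\kappa_1<0 .
\]
So $V(y)\le\M_1V(y)$, and (\ref{balance}) gives $\M_2V(y)\le V(y)$. For $\eta\in\Z_2$, comparison with the pair $(x+\eta,\xi)$ gives
\[
V(x+\eta)-V(x)\le V(y+\eta)-V(y)+\varepsilon\le c_2(\eta)+\varepsilon .
\]
At $x$, the right side of (\ref{balance}) is thus at most $\varepsilon$, while the left side exceeds $m-\varepsilon$. This contradiction proves $\M_2V\le V\le\M_1V$.

\emph{Step 3: the martingale properties.} By (\ref{mild}) and the strong Markov property,
\[
v_n(s,X_s)+\int_\theta^s\big[f+n(\M_2v_n-v_n)^+-n(v_n-\M_1v_n)^+\big](r,X_r)\,dr
\]
is a martingale. Let $O_j=\{\M_1V-V>1/j,\ |x|<j\}$, and let $\tau^j$ be the exit time from $O_j$, capped at $T$. For large $n$ we have $v_n<\M_1v_n$ on $O_j$. So $v_n(s,X_s)+\int f$ is a supermartingale on $[\theta,\tau^j]$. By bounded convergence, so is $V(s,X_s)+\int f$.

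The times $\tau^j$ increase to some $\tau\le\tau_1$, and $X_{\tau^j}\to X_\tau$ almost surely by quasi-left-continuity. Paths are bounded on $[\theta,T]$, so $(\tau,X_\tau)\in I_1$ when $\tau<T$. Thus $\tau=\tau_1$, and the supermartingale property extends to $[\theta,\tau_1]$. The submartingale property is symmetric. This proves (a).

For (b), the constraints and the terminal condition pass to the limit $V$. For large $n$, the set $O_j$ does not meet the region $I_1$ of $V_n$. So Step 3 applies with $V_n$ in place of $v_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{visc}]
By mollification, choose smooth $L$-Lipschitz functions $V_\varepsilon$ with bounded derivatives and $V-2L\varepsilon\le V_\varepsilon\le V$. For $2\varepsilon<r$, let $0\le\zeta\le1$ be a smooth cut-off in space. It equals $1$ on $\Ball_\varepsilon(x)$, is supported in $\Ball_{2\varepsilon}(x)$ and has $|\nabla\zeta|\le2/\varepsilon$. Put
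\[
\psi_\varepsilon=\zeta\phi+(1-\zeta)V_\varepsilon.
\]
Then $\psi_\varepsilon\le V$ on $[t,t+r)\times\R^d$, with equality at $(t,x)$.

Start $X$ at $(t,x)$. Then $\tau_1>t$ almost surely. Apply the supermartingale property and Dynkin's formula at $(t+h)\wedge\tau_1$, divide by $h$ and let $h\downarrow0$. This gives
\[
\partial_t\phi+a:D^2\phi+\mu\cdot\nabla\phi+\cI\psi_\varepsilon+f\le0\quad\text{at }(t,x).
\]
At time $t$ we have $|\phi-V_\varepsilon|\le C\varepsilon$ on the support of $\zeta$. So the functions $\psi_\varepsilon(t,\cdot)$ are uniformly Lipschitz and converge to $V(t,\cdot)$. Since $\rho\in L^1(\nu)$, dominated convergence gives $\cI\psi_\varepsilon(t,x)\to\cI V(t,x)$. This proves the first assertion.

If $\phi$ touches the slice $V(t,\cdot)$ from below at $x$, then $|\nabla\phi(x)|\le L$. Apply the first assertion to $(s,x')\mapsto\phi(x')-L(s-t)$. We obtain the stated bound with
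\[
K=L\big(1+\|\mu\|+\|\rho\|_{L^1(\nu)}\big)+\|f\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{sobolev}]
Fix $t$, write $v=V(t,\cdot)$ and work in a ball compactly contained in the slice of $U$. The inf-convolution
\[
v_\varepsilon(x)=\min_y\big[v(y)+|x-y|^2/(2\varepsilon)\big]
\]
is $L$-Lipschitz and satisfies $D^2v_\varepsilon\le\Id/\varepsilon$ as a distribution. Suppose that it is twice differentiable at $x$ with Hessian $A$, and let $y$ be the minimiser. Then $|x-y|\le2L\varepsilon$. Also $v(y+h)-v(y)\ge v_\varepsilon(x+h)-v_\varepsilon(x)$ for all $h$, so $a(y):A\le K'$. Since $a(x)\ge(1-C\varepsilon)a(y)$ and $A-\Id/\varepsilon\le0$,
\[
a(x):A\le(1-C\varepsilon)\,a(y):A+\frac{\operatorname{tr}a(x)-(1-C\varepsilon)\operatorname{tr}a(y)}{\varepsilon}\le C .
\]
The singular part of $D^2v_\varepsilon$ is non-positive and $a$ is Lipschitz. Hence $\operatorname{div}(a\nabla v_\varepsilon)\le C$ as a distribution. Let $\varepsilon\to0$, and argue in the same way for $-v$. This shows that $\operatorname{div}(a\nabla v)$ is a bounded function.

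By \cite[Theorem 8.8]{GT}, $v\in W^{2,2}_{\mathrm{loc}}$, and so $|a:D^2v|\le C$ almost everywhere. By \cite[Lemma 9.16 and Theorem 9.11]{GT}, $v$ is locally bounded in $W^{2,p}$ for every $p<\infty$. The bounds are locally uniform in $t$. Since $|\partial_tV|\le L$, we have $V\in W^{1,2}_{p,\mathrm{loc}}(U)$. Sobolev embedding in $x$ and interpolation in $t$ show that $\nabla V$ is locally H\"older continuous in $(t,x)$.

To treat $\cI V$ near a given point, fix a small $r>0$. If $\rho(z)\le r$, then
\[
V(t,x+\gamma)-V(t,x)=\int_0^1\nabla V(t,x+s\gamma)\cdot\gamma\,ds
\]
has local H\"older norm at most $C\rho(z)$. The remaining marks form a set of finite $\nu$-measure, and for them the increment has Lipschitz constant at most $L(2+\rho(z))$. So $\cI V$, and hence $g$, is locally H\"older continuous.

For $p>d+1$, a function in $W^{1,2}_{p,\mathrm{loc}}$ has a second-order parabolic Taylor expansion, given by its weak derivatives, at almost every point \cite{CFKS}. At such a point $(t,x)\notin I_1$, subtract $\varepsilon(|x'-x|^2+s-t)$ from the Taylor polynomial in $(s,x')$. Apply Lemma \ref{visc} and let $\varepsilon\to0$. This gives $\partial_tV+\cL V+f\le0$ almost everywhere on $U\setminus I_1$. The reverse inequality holds almost everywhere on $U\setminus I_2$. Together with $\M_2V\le V\le\M_1V$, these give (\ref{qvi}).

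On $U\setminus(I_1\cup I_2)$ we have $\partial_tV+a:D^2V=-g$ with $a$ and $g$ H\"older continuous. Interior Schauder regularity \cite{Li} shows that $V$ is $C^{1,2}$ there.
\end{proof}

\end{document}
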